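# A CONVERSE OF THE FRANK–WOLFE THEOREM

Claude

*Autonomous unpublished manuscript*

Perold studied the class $\mathscr F$ of continuous functions which, on each nonempty polyhedron, attain their infimum or are unbounded below on a halfline. We show that all members of $\mathscr F$ keep this property on a closed set exactly when the set is the union of a compact set and finitely many polyhedra. For closed convex sets, the affine copies of one polynomial of degree six already force this structure, and so does Perold's subclass $\mathscr G$. In dimension three or more, six is the least degree for which the polynomials of $\mathscr F$ suffice. For closed convex sets without lines, the least degree is four.

*Key words:* Frank–Wolfe Theorem, Polyhedral Sets, Polynomial Optimization, Norm-Coercive Functions.

## 1. Introduction

By theorems of Frank and Wolfe [5] and Eaves [3], a quadratic function on a nonempty polyhedron obeys an alternative: it has a minimizer, or it is unbounded below on a halfline of the polyhedron. Perold [15] wrote $\mathscr F$ for the class of continuous functions that obey this alternative on all polyhedra, and he constructed a large subclass $\mathscr G$. He also wondered what distinguishes polyhedra in this context, but did not pursue the point.

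Later work has enlarged both the functions and the sets. All cubic polynomials lie in $\mathscr F$: attainment is due to Andronov, Belousov and Shironin [1] (see Klatte [6]), and the halfline statement is proved in [2, Theorem 5.2]. A quadratic that is bounded below attains its infimum on the sum of a compact set and a polyhedral cone (Kummer [8]). It also does so on a polyhedron cut by one convex quadratic inequality (Luo and Zhang [10]) or by one convex polynomial inequality (Lee, Li and Pham [9]). Nghi and Tam [14] treat cubics on certain nonpolyhedral sets.

The closest converse results we know are those of Martínez-Legaz, Noll and Sosa [11, 12]. They characterize the convex sets on which convex quadratics attain their finite infima, and they show that the cone in Kummer's theorem must be polyhedral. Both results leave many curved unbounded sets in play. For a different property, the upper semicontinuity of convex functions, Ernst [4] did obtain local polyhedrality as a necessary condition.

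This suggests a question: *can the polyhedra be recovered from the functions that behave well on them? If so, do polynomials suffice, and of what degree?*

Continuous functions have minimizers on compact sets, so one can only hope to recover polyhedrality outside a bounded region. We shall show that this much can be recovered. For closed convex sets it takes just one member of $\mathscr F$,

$$\bigl(1-b(1+t^2)\bigr)^2+a(1+t^2),$$

with affine functions substituted for $a,b,t$. No smoothness or semialgebraicity of the set is assumed. We shall also show that all the polynomials of $\mathscr F$ of degree at most five, taken together, do not suffice.

## 2. Notation and definitions

A *polyhedron* is a finite intersection of closed halfspaces. The linear part of an affine function $a$ is denoted by $\dot a$. The letter $C$ denotes a nonempty closed convex subset of $\mathbf R^n$, and $P$ its recession cone. Standard facts about convex sets are taken from [16].

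A *descent halfline* for $f$ in a set $S$ is a halfline contained in $S$ on which $f$ is unbounded below. We say that $f$ *satisfies the alternative* on $S$ if it attains its infimum on $S$ or has a descent halfline in $S$. Thus $\mathscr F$ consists of the continuous functions satisfying the alternative on every nonempty polyhedron.

A function $f$ is *norm-coercive* if $|f(x)|\to\infty$ as $\|x\|\to\infty$. A continuous $f$ belongs to $\mathscr G$ in each of the following cases:

- $f$ is concave;
- $f$ is norm-coercive;
- after a nonsingular linear substitution, the variables split into nonempty groups $y,z$ so that $f$ is concave in $z$ and every function $y\mapsto f(y,Ay+c)$ belongs to $\mathscr G$.

An *affine copy* of $f$ is the composition of $f$ with an arbitrary affine map. We use three facts from [15]: quadratics belong to $\mathscr G$; $\mathscr G\subset\mathscr F$; and affine copies of members of $\mathscr F$ belong to $\mathscr F$.

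**Definition 2.1.** $C$ is *polyhedral at infinity* if there is a polyhedron $\Pi\subseteq C$, possibly empty, such that $C\setminus\Pi$ is bounded.

## 3. The test polynomials and some examples

Put

$$\begin{aligned}
p_6(a,b,t)&=\bigl(1-b(1+t^2)\bigr)^2+a(1+t^2),\\
p_4(a,b,t)&=(1-bt)^2+at-b^2,\\
p_3(a,b,t)&=at^2-bt.
\end{aligned}$$

The squared terms are modelled on the nonattainment example $x_1^2+(1-x_1x_2)^2$ of [5]. Unlike that example, these polynomials belong to $\mathscr F$ (Theorem 4.1). Our main result is the following.

**Theorem 3.1.** *For a nonempty closed convex set $C\subseteq\mathbf R^n$ the following are equivalent:*

(i) *$C$ is polyhedral at infinity;*

(ii) *every $f\in\mathscr F$ satisfies the alternative on $C$;*

(iii) *every affine copy of $p_6$ satisfies the alternative on $C$;*

(iv) *every $f\in\mathscr G$ that is bounded below on $C$ attains its infimum there.*

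*If $C$ contains no line, these are also equivalent to:*

(v) *every polynomial in $\mathscr F$ of degree at most four satisfies the alternative on $C$.*

Neither degree can be lowered when $n\ge3$. In the $(a,b)$-plane let

$$K=\operatorname{conv}\{(0,-1),(0,0),v_1,v_2,\dots\},\qquad v_j=(e^{-j}/j,\;e^{-j}).$$

**Theorem 3.2.** *The closed convex sets $K\times\mathbf R$ and $K\times[0,\infty)$ are not polyhedral at infinity. Nevertheless, every polynomial in $\mathscr F$ of degree at most five satisfies the alternative on the first, and every polynomial in $\mathscr F$ of degree at most three satisfies it on the second.*

For $n>3$ one embeds these sets in a three-dimensional subspace. Since all cubics lie in $\mathscr F$, Theorem 3.2 also extends the cubic existence theorem to these two nonpolyhedral cylinders.

For the whole class $\mathscr F$, convexity can be dropped.

**Theorem 3.3.** *Every $f\in\mathscr F$ satisfies the alternative on a nonempty closed set $S\subseteq\mathbf R^n$ if and only if $S$ is the union of a compact set and finitely many polyhedra.*

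**Examples 3.4.** (i) A quadrant with its corner rounded off is polyhedral at infinity. On the other hand, a distant cross-section shows that $C\times\mathbf R$ is polyhedral at infinity only if $C$ is a polyhedron. Hence *$C$ is a polyhedron if and only if every affine copy of $p_6$ satisfies the alternative on $C\times\mathbf R$.*

(ii) On $\{(x,y):y\ge x^2\}$ the function $-x$ is unbounded below, but has no descent halfline.

(iii) On $\{(x,y):x>0,\ xy\ge1\}$ the function $x$ does not attain its infimum.

(iv) On the cylinder $\{(a,b,t):(a-1)^2+b^2\le1\}$ every quadratic that is bounded below has a minimizer, by [8]. However, $p_6$ is positive there and has infimum zero.

We shall see that (ii), (iii) and (iv) represent the only three ways in which polyhedrality at infinity can fail.

## 4. Preliminary results

**Theorem 4.1.** *The polynomials $p_3$, $p_4$ and $p_6$ belong to $\mathscr F$.*

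The proof rests on two lemmas. The first is a simple case of Perold's elimination argument [15, Sections 5 and 6(iv)].

**Lemma 4.2.** *Let $f(z,y)$ be continuous, and affine in the scalar variable $z$ for each $y$. If $y\mapsto f(\ell(y),y)$ belongs to $\mathscr F$ for every affine $\ell$, then $f\in\mathscr F$.*

**Proof.** Let $\Pi$ be a nonempty polyhedron containing no descent halfline. Write those of its inequalities that involve $z$ as $z\ge\ell_i(y)$ or $z\le\ell_i(y)$, $1\le i\le N$, and put $\ell_0=0$. On each nonempty fibre $\{z:(z,y)\in\Pi\}$ the function $f$ is affine and bounded below, so it is minimized at some $z=\ell_i(y)$. Thus $\inf_\Pi f$ is the least of the infima over the nonempty sets $\Pi\cap\{z=\ell_i(y)\}$. Each of these is attained, by hypothesis. ∎

**Lemma 4.3.** *Let a polyhedron $\Pi\subseteq\mathbf R^2$ contain points $(y_k,s_k)$ with $y_k\to y_*$ and $s_k\to+\infty$. Then its projection $I$ on the $y$-axis contains $y_*$, and over each $y\in I$ there is a halfline of $\Pi$ with direction $(0,1)$.*

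*If $y_*=0$ and $w(s)$ is $s$ or $1+s^2$, then for every $u\in\mathbf R$ the function $(yw(s)-u)^2$ attains its infimum on $\Pi\cap\{s\ge1\}$.*

**Proof.** The interval $I$ is closed and $(0,1)$ is a recession direction, which gives the first statement. If $y_*=0$, the values of $yw(s)$ on $\Pi\cap\{s\ge1\}$ form an interval containing $0$. This interval is unbounded on each side of $0$ on which it has a point. It is therefore closed. ∎

**Proof of Theorem 4.1.** Applying Lemma 4.2 to $a$ and then to $b$ reduces $p_3$ to polynomials in one variable, and these belong to $\mathscr F$.

For $p_6$ and $p_4$ it suffices to treat the function $g(b,t)$ obtained by substituting $a=\alpha+\beta b+\gamma t$. Put $u=1-\beta/2$. Let $\Pi\subseteq\mathbf R^2$ be a nonempty polyhedron containing no descent halfline for $g$, and let $(b_k,t_k)$ be a minimizing sequence. We must find a minimizer, so we may assume that $\|(b_k,t_k)\|\to\infty$. The values $g(b_k,t_k)$ are bounded above.

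*The polynomial $p_6$.* With $w=1+t^2$ we have, up to an additive constant,

$$g=(bw-u)^2+h(t),\qquad h(t)=(\alpha+\gamma t)(1+t^2).$$

A bounded subsequence of $t_k$ would make the corresponding $b_k$ bounded, so $|t_k|\to\infty$. After passing to a subsequence and possibly changing the sign of $t$, we have $t_k\to+\infty$. Then $(b_k(1+t_k^2)-u)^2=O(t_k^3)$, whence $b_k\to0$.

By Lemma 4.3, $\Pi$ contains a halfline over $b=0$, on which $g=u^2+h(t)$. So $h$ cannot tend to $-\infty$ as $t\to+\infty$. It cannot tend to $+\infty$ either, since $h(t_k)\le g(b_k,t_k)$. Hence $h\equiv0$, and the second part of Lemma 4.3 provides a minimizer.

*The polynomial $p_4$.* Up to an additive constant,

$$g=(bt-u)^2-b^2+\alpha t+\gamma t^2.$$

It follows that $|b_kt_k|=O(1+|b_k|+|t_k|)$. Pass to a subsequence and change signs of variables, which preserves the form of $g$. We may then assume that one of the two variables, call it $s$, tends to $+\infty$, while the other, $y$, converges to some $y_*$. Write

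$$g=g_2(y)s^2+g_1(y)s+g_0(y).$$

Here $g_2=y^2-1$ if $s=b$, and $g_2=y^2+\gamma$ if $s=t$.

Since there is no descent halfline, $g_2\ge0$ on $I$, and $g_1\ge0$ at the zeros of $g_2$ in $I$. The upper bound along the sequence now forces first $g_2(y_*)=0$ and then $g_1(y_*)=0$.

If $y_*\ne0$, it is a simple zero of $g_2$, so $|g_1(y_k)|=O(g_2(y_k))$. For large $k$ the value of $g$ at the $k$th point is then at least $g_0(y_k)$. Hence $\inf_\Pi g\ge g_0(y_*)$, and this value is taken on the halfline over $y_*$.

If $y_*=0$, then $s=t$ and $\gamma=\alpha=0$. Thus $g=(bt-u)^2-b^2$ and $\inf_\Pi g=\lim(b_kt_k-u)^2$. By Lemma 4.3, $(bt-u)^2$ has a minimizer on $\Pi\cap\{t\ge1\}$. At that point $g$ does not exceed this limit. ∎

We turn to the geometry of $C$.

**Theorem 4.4.** *If $C$ is not polyhedral at infinity, there are $d\in P\setminus\{0\}$ and affine functions $a,b$ with $\dot a(d)=\dot b(d)=0$ such that*

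(W1) *$a\ge0$ on $C$;*

(W2) *$b(x)\le0$ whenever $x\in C$ and $a(x)=0$, and $\dot b(e)\le0$ whenever $e\in P$ and $\dot a(e)=0$;*

(W3) *for every $\theta>0$ some $x\in C$ satisfies $a(x)<\theta b(x)$.*

We call $(d,a,b)$ a *witness*. The proof uses Mirkil's theorem [13], which is also the tool behind the converse in [12]. The passage from local to global polyhedrality is in the manner of Klee [7].

**Lemma 4.5.** *Let $D\ni0$ be a convex cone in a finite-dimensional space. If the image of $D$ under every linear map into $\mathbf R^2$ is closed, then $D$ is polyhedral.*

**Proof.** For closed $D$ this is Mirkil's theorem. In general, the hypothesis implies that $\overline D$ has the same planar images as $D$, so $\overline D$ is polyhedral.

Suppose $D\ne\overline D$, and let $F$ be a minimal face of $\overline D$ not contained in $D$. The convex cone $D\cap F$ misses a relative interior point of $F$, so it is not dense in $F$. Hence some linear function $\beta$ is nonpositive on $D\cap F$ and takes the value $1$ on $F$. Let $\alpha$ be linear and nonnegative on $\overline D$, with $F=\overline D\cap\{\alpha=0\}$. Under $(\alpha,\beta)$, the point $(0,1)$ lies in the image of $\overline D$ but not in that of $D$, a contradiction. ∎

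**Proof of Theorem 4.4.** Let $\hat C$ be the closed cone generated by $C\times\{1\}$. Its part at height $0$ is $P\times\{0\}$. For $d\in P\setminus\{0\}$ put $\hat d=(d,0)$ and

$$D_d=\hat C+\mathbf R\hat d=\operatorname{cone}(\hat C-\hat d).$$

Suppose that every $D_d$ is polyhedral. Then $D_d$ is generated by finitely many vectors $z_i-\hat d$ with $z_i\in\hat C$. The polytope spanned by $\hat d$ and the $z_i$ lies in $\hat C$ and coincides near $\hat d$ with $\hat d+D_d$. It is therefore a neighbourhood of $\hat d$ in $\hat C$.

Finitely many of these polytopes cover a neighbourhood in $\hat C$ of the compact set $E=\{\hat d:d\in P,\ \|d\|=1\}$. They generate a polyhedral cone $\hat\Pi\subseteq\hat C$. If $x\in C$ and $\|x\|\to\infty$, then $(x,1)/\|x\|$ approaches $E$. So the polyhedron $\{x:(x,1)\in\hat\Pi\}\subseteq C$ contains all of $C$ outside a bounded set, contrary to hypothesis.

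Thus some $D_d$ is not polyhedral. Apply Lemma 4.5 to its image in $\mathbf R^{n+1}/\mathbf R\hat d$. We obtain a linear map $\Phi:\mathbf R^{n+1}\to\mathbf R^2$ with $\Phi\hat d=0$ for which $\Gamma=\Phi(\hat C)$ is not closed.

A point of $\overline\Gamma\setminus\Gamma$ is nonzero and lies on a supporting line of the cone $\overline\Gamma$. Choose linear coordinates in $\mathbf R^2$ so that this point is $(0,1)$ and the first coordinate is nonnegative on $\Gamma$. Define $a,b$ by $\Phi(x,1)=(a(x),b(x))$, so that $\Phi(e,0)=(\dot a(e),\dot b(e))$.

Now (W1) is clear, and (W2) holds because $(0,1)\notin\Gamma$. If $a\ge\theta b$ on $C$ for some $\theta>0$, the corresponding inequality would hold on $\overline\Gamma$. It fails at $(0,1)$, which proves (W3). ∎

Given a witness, define

$$m(\theta)=\sup_C\,(b-a/\theta)\quad(\theta>0),\qquad \sigma=\lim_{\theta\downarrow0}m(\theta).$$

The function $m$ is nondecreasing by (W1) and positive by (W3). Thus $\sigma$ exists in $[0,\infty]$.

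**Lemma 4.6.** *Every witness is of one of the following types.*

*Type I: $\sigma=\infty$. The function $a^2-b$ is unbounded below on $C$ and has no descent halfline.*

*Type II: $\sigma<\infty$, and $a+(b-\sigma)^2$ has the unattained infimum $0$ on $C$.*

*Type III: $\sigma=0$, and the following holds for every $\theta>0$ and every affine $t$ with $\dot t(d)>0$. There are $s_0>0$ and $\tau_0$ such that, whenever $0<s\le s_0$ and $\tau\ge\tau_0$, some $x\in C$ satisfies*

$$b(x)=s,\qquad a(x)\le\theta s,\qquad t(x)=\tau. \tag{1}$$

**Proof.** Let $\sigma=\infty$. Fix $x_0\in C$ and choose $x_k\in C$ with $b(x_k)\ge k(1+a(x_k))$. The points

$$z_k=x_0+\frac{x_k-x_0}{1+a(x_k)}\in C$$

satisfy $0\le a(z_k)\le a(x_0)+1$ and $b(z_k)\ge k-|b(x_0)|$. Hence $a^2-b$ is unbounded below. On a halfline of $C$ with direction $e$, it tends to $+\infty$ if $\dot a(e)\neq0$, and it is nondecreasing by (W2) if $\dot a(e)=0$.

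Let $\sigma<\infty$. For large $k$ choose $x_k\in C$ with $b(x_k)-2ka(x_k)\ge m(1/(2k))-1/k$. Since $b(x_k)-ka(x_k)\le m(1/k)$, we get

$$0\le ka(x_k)\le m(1/k)-m(1/(2k))+1/k\to0.$$

The same two inequalities then give $b(x_k)\to\sigma$. So $a+(b-\sigma)^2$ has infimum $0$ on $C$. If this is not attained, the witness is of Type II.

If it is attained at $x_0$, then $a(x_0)=0$ and $b(x_0)=\sigma$, and (W2) gives $\sigma=0$. Take $x'\in C$ with $a(x')<\theta b(x')$, and put $s_0=b(x')$ and $\tau_0=\max\{t(x_0),t(x')\}$. On the segment $[x_0,x']$ we have $a\le\theta b$, and $b$ takes every value in $[0,s_0]$. Adding a suitable nonnegative multiple of $d$ gives (1). ∎

The last lemma supplies members of $\mathscr G$.

**Lemma 4.7.** *Let $a,b,t$ be affine functions on $\mathbf R^n$, $n\ge2$, with $t$ nonconstant. Let $\theta,\eta,\rho$ be continuous, eventually positive functions of $r\ge0$. Suppose that, as $r\to\infty$,*

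$$\theta\to0,\qquad r\theta\to\infty,\qquad\rho\eta\to\infty,$$

*and that either* (A) *$\eta\to\infty$ and $\eta=o(r\theta)$, or* (B) *$\eta=o(\theta)$. Then*

$$f=\rho(|t|)\,\bigl[a-\theta(|t|)\,b+\eta(|t|)\bigr]+\frac1{1+|t|} \tag{2}$$

*belongs to $\mathscr G$.*

**Proof.** Choose linear coordinates with $\dot t=x_1$. Then $f$ is affine in $(x_2,\dots,x_n)$. If affine functions of $x_1$ are substituted for these variables, the bracket becomes

$$a_1t-b_1t\,\theta(|t|)+a_0-b_0\,\theta(|t|)+\eta(|t|)$$

with constants $a_i,b_i$. In either case (A) or (B), the five functions $r,\ r\theta,\ 1,\ \theta,\ \eta$ can be ordered so that each is negligible compared with its predecessor. The coefficient of $\eta$ is $1$, so for large $|t|$ the bracket has absolute value at least $\eta(|t|)/2$. The resulting function of $x_1$ is therefore norm-coercive. ∎

## 5. Proof of the main result

If (i) holds, $C$ is the union of a polyhedron and a compact set, and (ii) follows. By Theorem 4.1 and the facts quoted in Section 2, (ii) implies (iii), (iv) and (v).

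Assume now that (i) fails. Then $n\ge2$, and Theorem 4.4 gives a witness $(d,a,b)$.

**Failure of (iii).** Since $p_6(z,1-y,0)=y^2+z$, the quadratics of Types I and II are affine copies of $p_6$. They violate the alternative by Lemma 4.6.

For Type III take a linear function $t$ with $t(d)=1$, and let $f=p_6(a,b,t)$. By (W1), $f\ge0$ on $C$. A zero of $f$ in $C$ would have $a=0$ and $b>0$, which (W2) excludes. On the other hand, (1) with $\tau$ large and $s=1/(1+\tau^2)$ gives a point of $C$ where $f\le\theta$. As $\theta>0$ is arbitrary, $f$ has the unattained infimum $0$.

**Failure of (iv).** For Type II the quadratic of Lemma 4.6 serves. For the other two types we construct a function (2) which is positive on $C$ and has infimum $0$.

*Type I.* Let $L$ be the lineality space of $C$, and let $C_0=C\cap L^\perp$. By (W1) and (W2), $a$ and $b$ are constant along $L$. The set $C_0$ contains no line, and it is unbounded because $b$ is unbounded on it. Hence there is a nonconstant affine function $t$, constant along $L$, with $\min_Ct=-1$ and $\|x\|\le M(t(x)+2)$ on $C_0$ for some $M$. Put

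$$H(\theta,r)=\max\{\theta b(x)-a(x):x\in C,\ t(x)\le r\}\qquad(\theta>0,\ r>-1).$$

This function is concave and nondecreasing in $r$. It is Lipschitz in $\theta$, uniformly for bounded $r$. Hence it is continuous.

Since $m(\theta)=\infty$, we have $H(\theta,r)\to\infty$ as $r\to\infty$. Moreover, each maximizer has $t(x)=r$. Otherwise it would be a local, hence global, maximizer of $\theta b-a$ on $C$.

Choose $0<r_1<r_2<\cdots\to\infty$ with $H(1/(k+1),r_k)\ge k$. At the corresponding maximizer $b>0$, so $H(\theta,r)\ge k$ for all $\theta\ge1/(k+1)$ and $r\ge r_k$. Let $\theta(r)$ be continuous and nonincreasing with $\theta(r_k)=1/k$, and put

$$\eta(r)=H(\theta(r),r),\qquad\rho=1.$$

Then $\eta\to\infty$.

We claim that $\eta=o(r\theta)$, which also gives $r\theta\to\infty$. If not, there are $\delta>0$, $s_j\to\infty$ and $x_j\in C_0$ with $t(x_j)=s_j$ and

$$b(x_j)-a(x_j)/\theta(s_j)\ge\delta s_j.$$

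The bounded sequence $x_j/s_j$ has a cluster point $e\in P$, and $\dot b(e)\ge\delta$. From $0\le a(x_j)\le\theta(s_j)b(x_j)$ we get $\dot a(e)=0$. This contradicts (W2).

By case (A) of Lemma 4.7, the function (2) belongs to $\mathscr G$. Its bracket is nonnegative on $C$ and, for each $r\ge0$, vanishes at a point of $C$ with $t=r$. Thus $f>0$ on $C$ and $\inf_Cf=0$.

*Type III.* Take $t$ linear with $t(d)=1$, and fix an integer $k_0\ge1$ with $m(2/k_0)<\infty$. The function $\theta m(\theta)=\sup_C(\theta b-a)$ is convex and finite on $(0,2/k_0)$, hence continuous there. For $k\ge k_0$ choose $x_k\in C$ with

$$b(x_k)-ka(x_k)\ge(1-k^{-2})\,m(1/k).$$

By moving these points along $d$, arrange that $r_k=t(x_k)$ is strictly increasing and $r_k\ge k^2$.

Let $\theta(r)$ be continuous and nonincreasing, with $\theta(0)=1/k_0$ and $\theta(r_k)=1/k$. Put

$$\eta=\theta\,m(\theta),\qquad\rho=1/(\theta\eta).$$

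Then $r\theta\to\infty$ and $\rho\eta\to\infty$, and $\eta=o(\theta)$ because $\sigma=0$. By case (B) of Lemma 4.7, the function (2) belongs to $\mathscr G$. Its bracket is nonnegative on $C$, so $f>0$ there. Finally, $f(x_k)\le1/k+1/(1+r_k)\to0$.

**Failure of (v) when $C$ contains no line.** Types I and II are again settled by quadratics, so let the witness be of Type III. Choose an affine $t$ with $t\ge1$ on $C$ and $\dot t>0$ on $P\setminus\{0\}$.

The function $p_3(a,b,t)=t(at-b)$ has no descent halfline in $C$. Indeed, consider a halfline from $x\in C$ with direction $e\in P\setminus\{0\}$. If $\dot a(e)>0$, then $at-b\to+\infty$ along it. If $\dot a(e)=0$, then $at-b$ is affine along it, with slope $a(x)\dot t(e)-\dot b(e)\ge0$. If this slope is zero, then $a(x)=0$ and $at-b=-b(x)\ge0$. In all cases $p_3(a,b,t)$ is eventually nonnegative on the halfline.

So if $p_3(a,b,t)$ is unbounded below on $C$, we are done. Otherwise $at^2-bt\ge-M$ on $C$ for some $M\ge1$. Write $u=bt$. Starting from any point of $C$, we may move along $d$ until $t$ is multiplied by $4M$. This gives $16M^2at^2-4Mu\ge-M$, and therefore

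$$at^2\ge\frac1{16M}\quad\text{at all points of $C$ with } u\ge\tfrac12. \tag{3}$$

Put $\lambda=1/(40M)$ and

$$f=p_4\bigl(\sqrt\lambda\,a,\ \sqrt\lambda\,b,\ t/\sqrt\lambda\bigr)=(1-u)^2+at-\lambda b^2.$$

This polynomial belongs to $\mathscr F$. At a point of $C$ with $|u-1|\ge\frac12$ we have $|b|\le|u|\le3|1-u|$, so $f\ge(1-9\lambda)(1-u)^2>0$. At a point with $|u-1|<\frac12$, (3) gives

$$f\ge\frac1{16Mt}-\frac9{160Mt^2}>0.$$

But (1) with $\tau$ large and $s=1/\tau$ yields a point where $f\le\theta$. Hence $f$ has the unattained infimum $0$, and Theorem 3.1 is proved. ∎

## 6. Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** Let $\phi(b)=b/\log(1/b)$ for $0<b<1$, and $\phi(b)=0$ for $b\le0$. This function is convex, and strictly convex for $b>0$. The generators of $K$ form a compact subset of the curve $a=\phi(b)$. So $K$ is compact and every $v_j$ is an extreme point. In particular, neither cylinder is polyhedral at infinity. We record three further facts.

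(K1) $a\ge\phi(b)$ on $K$.

(K2) $K_j=K\cap\{b\le ja\}$ is the polygon with vertices $(0,-1),(0,0),v_1,\dots,v_j$. It is cut off by the chord from the origin to $v_j$.

(K3) An affine function which is nonnegative on $K$ and zero at the origin equals $\kappa a$ with $\kappa\ge0$. To see this, evaluate it at $(0,-1)$ and at $v_j$, and let $j\to\infty$.

Let $T$ be $\mathbf R$ or $[0,\infty)$. Suppose that a polynomial $f\in\mathscr F$ has no descent halfline in $K\times T$ and does not attain its infimum $\mu\ge-\infty$ there. Take a minimizing sequence $(y_k,t_k)$, where $y_k=(a_k,b_k)$. Then $|t_k|\to\infty$.

Since $f\in\mathscr F$, it has a minimum on each polyhedron $K_j\times T$, and

$$\min_{K_j\times T}f>\mu. \tag{4}$$

So each $K_j$ contains $y_k$ for only finitely many $k$. Hence eventually $b_k>0$, and $c_k=a_k/b_k\to0$. By (K1), $c_k>0$ and $b_k\le e^{-1/c_k}$. Consequently

$$y_k\to0,\qquad b_k=o(c_k^i)\ \text{ for every } i,\qquad b_k^2/a_k\to0. \tag{5}$$

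Write $f=\sum_{i=0}^Nf_i(y)t^i$ with $f_N\not\equiv0$. As $K$ is compact, $N\ge1$. The absence of descent halflines implies that $f_N\ge0$ on $K$, and that $N$ is even if $T=\mathbf R$. Also $f_N(0)=0$, for otherwise $f(y_k,t_k)\to+\infty$. Finally, $\mu<f_0(0)$, because $f_0(0)$ is a value of $f$ on $K\times T$. We derive a contradiction in each of three cases.

*Case 1: $T=[0,\infty)$ and $\deg f\le3$.* Since $f_N$ is not constant, $N\le2$. If $N=1$, then $f(y_k,t_k)\ge f_0(y_k)$.

If $N=2$, then $f_2=\kappa a$ with $\kappa>0$, by (K3). The halfline over $y=0$ shows that $f_1(0)\ge0$, and $f_1(0)>0$ would give $f(y_k,t_k)\to+\infty$. So $f_1(0)=0$ and $|f_1(y_k)|\le Mb_k$ for some $M$. Hence

$$f(y_k,t_k)\ge f_0(y_k)-\frac{M^2b_k^2}{4\kappa a_k}.$$

For either value of $N$, (5) gives $\mu\ge f_0(0)$, a contradiction.

*Case 2: $T=\mathbf R$, $\deg f\le5$ and $N=4$.* Here $f_4=\kappa a$ with $\kappa>0$. Over the edge $\{0\}\times[-1,0]$ of $K$ the function $f$ has degree at most three in $t$, and it is bounded below in $t$. So $f_3$ vanishes on this edge and is divisible by $a$. For large $k$ it follows that

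$$f_4(y_k)t_k^4+f_3(y_k)t_k^3\ge\tfrac12\kappa a_kt_k^4.$$

The line over $y=0$ gives $f_2(0)\ge0$, and $f_2(0)>0$ would give $f(y_k,t_k)\to+\infty$. Thus $f_2(0)=0$, and the same line gives $f_1(0)=0$. For some $M$ and all large $k$,

$$f(y_k,t_k)\ge f_0(y_k)+\tfrac12\kappa a_kt_k^4-Mb_kt_k^2\ge f_0(y_k)-\frac{M^2b_k^2}{2\kappa a_k}.$$

Again $\mu\ge f_0(0)$.

*Case 3: $T=\mathbf R$ and $N=2$.* The reflected points $y_k'=(a_k,-b_k)$ lie in the triangle $K_1$ for large $k$. We have $a_k^ib_k^j=c_k^ib_k^{i+j}$, so by (5) the ratio of any two distinct monomials at $y_k$ tends to $0$ or $\infty$. Every nonzero polynomial $g(y)$ is therefore dominated by a single one of its terms, the same term at $y_k$ and at $y_k'$. Thus $g(y_k)\neq0$ for large $k$, and

$$|g(y_k')|/|g(y_k)|\to1. \tag{6}$$

In particular, $f_2$ is positive at $y_k$ and $y_k'$ for large $k$. At these points

$$\min_tf(y,t)=f_0(y)-R(y),\qquad R=f_1^2/(4f_2).$$

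From $\mu\le f_0(y_k)-R(y_k)\le f(y_k,t_k)$ we get $R(y_k)\to f_0(0)-\mu\in(0,\infty]$. So $f_1\not\equiv0$, and by (6) the sequence $R(y_k')$ has the same limit. Hence $\min_tf(y_k',t)\to\mu$, contradicting (4) for $j=1$. ∎

**Proof of Theorem 3.3.** Sufficiency holds because the alternative passes to finite unions.

For necessity, suppose that $S$ is not of the stated form. Let $\mathcal B$ be the Boolean algebra of sets generated by the polyhedra. Let $\mathcal I$ be the ideal generated by those members of $\mathcal B$ that are bounded, or contained in $S$, or disjoint from $S$. The closure of a member of $\mathcal B$ is a finite union of polyhedra, so our assumption implies $\mathbf R^n\notin\mathcal I$. Hence $\mathcal B$ has an ultrafilter $\mathcal U$ disjoint from $\mathcal I$.

In the space $V$ of affine functions put

$$V_+=\{g:\{g>0\}\in\mathcal U\},\qquad V_0=\{g:\{g=0\}\in\mathcal U\}.$$

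Then $V$ is the disjoint union of $V_+$, $V_0$ and $-V_+$. The set $V_0$ is a subspace, $V_+$ is convex, and $V_++V_0=V_+$.

Since $0\notin V_+$, some nonzero linear form $\psi$ on $V$ is nonnegative on $V_+$. It vanishes on $V_0$, and hence $\{\psi>0\}\subseteq V_+$. Repeat this argument in $\ker\psi$ for as long as points of $V_+$ remain. We find that $V_+$ is a finite union of relatively open convex sets. It is therefore the convex hull of a sequence $g_1,g_2,\dots$.

The set

$$B_k=\{x:\|x\|_\infty>k,\quad g_j(x)>0\ \ (j\le k),\quad g(x)=0\ \ (g\in V_0)\}$$

belongs to $\mathcal U$. So it contains points $x_k\in S$ and $z_k\notin S$. Choose balls of radius at most $1$ about $x_k$ and $z_k$ on which $g_1,\dots,g_k$ are positive. Define

$$f(x)=\inf\Bigl(\{1+\|x\|\}\cup\{k^{-1}+M_k\|x-x_k\|,\ \ M_k\|x-z_k\|\ :\ k\ge1\}\Bigr),$$

where $M_k$ is so large that the two $k$th terms exceed $1+\|x\|$ outside their respective balls. The balls form a locally finite family, so $f$ is continuous. It is nonnegative, it vanishes exactly at the points $z_k$, and $f(x_k)\le1/k$. Thus $f$ has the unattained infimum $0$ on $S$.

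It remains to show that $f\in\mathscr F$. Let $\Pi=\{h_1\ge0,\dots,h_N\ge0\}$ be a nonempty polyhedron. If all $h_i$ lie in $V_+\cup V_0$, then $\Pi$ contains $z_k$ for large $k$, and $z_k$ is a minimizer. Otherwise some $-h_i$ lies in $V_+$, so $\Pi$ meets only finitely many of the balls. Then $f=1+\|x\|$ on $\Pi$ outside a bounded set, and again a minimizer exists. ∎

## 7. Concluding remarks

(i) The implication from (iv) to (i) in Theorem 3.1 uses little of $\mathscr G$. It needs only convex quadratics, and functions that are affine in all variables but one. In particular, Perold's theorem extends to a convex set of the kind treated in [8], [9] or [10] only when that set is polyhedral at infinity.

(ii) Condition (iv) concerns attainment alone, whereas (iii) and (v) involve halflines. For polynomials this cannot be avoided. The set

$$C=\{(x,y):y\ge|x|\log(1+|x|)\}$$

is closed, convex and not polyhedral at infinity. Yet every polynomial $f\in\mathscr F$ that is bounded below on $C$ attains its infimum $\mu$ there.

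Suppose not. Then the semialgebraic set $Z=\{f\le\mu\}$ misses $C$. If $y/(1+|x|)$ were unbounded above on $Z$, the curve selection lemma would give $\varepsilon>0$ and a curve in $Z$ along which $y\to\infty$ and $|x|\le y^{1-\varepsilon}$. Such a curve enters $C$. So $Z$ misses some polyhedron $\Pi=\{y\ge M(1+|x|)\}$. Since $C\setminus\Pi$ is bounded, $f$ has the unattained infimum $\mu$ on $\Pi$, contradicting $f\in\mathscr F$.

(iii) We do not know whether the polynomials of $\mathscr F$ characterize the sets of Theorem 3.3 among the closed semialgebraic sets that are not convex.
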